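\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{open}{Open Problem}

\begin{document}
\title{Tight Bounds for Noisy Computation of High-Influence Functions with Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the noisy query model, each query sees an input bit flipped independently with a fixed probability $p\in(0,1/2)$. Gu, Li and Xu [COLT 2025] proved that Boolean functions of total influence $\Omega(n)$ need $\Omega(n\log n)$ noisy queries. They later [COLT 2026] obtained $\Omega(\I\log \I)$ for functions of total influence $\I$. Both theorems concern classical algorithms that read one bit at a time.

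We extend these theorems to algorithms that query in superposition, and we determine how much of the logarithm survives. If the noise is drawn afresh for each query and the algorithm makes at most $k$ queries between complete measurements, then it needs $\Omega(\I+\I\log \I/\log(k+1))$ queries. The earlier theorems are contained in the case $k=1$. A matching algorithm shows that every function of total influence $\Omega(n)$ has complexity
\[
\Theta\left(n+\frac{n\log n}{\log(k+1)}\right)\qquad\text{for every }k\ge1 .
\]
We obtain the corresponding tight bounds for Majority and Graph Connectivity.

The proof continues the state of the algorithm analytically in the answers to one coordinate, and then applies a martingale argument to likelihood ratios. The martingale argument also strengthens the theorems classically: even if a noisy query may be an arbitrary function of sensitivity at most $r$, one needs $\Omega((\I/r)\log(\I/r))$ queries. This is tight as well.
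\end{abstract}

\section{Introduction}

An algorithm with unreliable access to its input has to pay for redundancy. In the noisy query model of Feige, Raghavan, Peleg and Upfal \cite{FRPU94}, each query returns an input bit flipped independently with a fixed probability $p\in(0,\frac12)$. Repetition computes any function of $n$ bits with $O(n\log n)$ queries. The logarithm can be avoided for OR, but not for Parity or Majority \cite{FRPU94}, nor for random functions \cite{RS91,EP98}. Gu, Li and Xu \cite{GLX25,GLX26} gave general conditions under which it is needed.

These lower bounds are for classical algorithms, and the restriction matters. Buhrman, Newman, R\"ohrig and de Wolf \cite{BNRW07} showed that $O(n)$ quantum queries recover the whole input if the erroneous oracle is a unitary that can be reused and inverted. For quantum oracles whose noise is drawn afresh at each call, as it is classically, there are lower bounds for search \cite{RS08,Ros23} and in terms of fractional block sensitivity \cite{ARS26}. They cover several kinds of noise, but they are at most linear in $n$ and so do not detect the logarithm. In this paper we show that, under fresh bit-flip noise, the size of the logarithmic factor is governed by the number of queries that an algorithm can combine coherently.

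\subsection{High-influence functions}

Write $x^i$ for $x\in\{0,1\}^n$ with coordinate $i$ flipped. The \emph{total influence} of $f:\{0,1\}^n\to\{0,1\}$ is $\I(f)=\sum_i\bP(f(x)\ne f(x^i))$ for uniform $x$. The main theorem of \cite{GLX25} says that $\I(f)=\Omega(n)$ forces $\Omega(n\log n)$ classical noisy queries. In \cite{GLX26} this was improved to $\Omega(\I(f)\log\I(f))$ for all $f$. Parities show that no larger order of growth in $\I(f)$ is possible. Our improvement lies in the class of algorithms that the bound covers.

A \emph{noisy quantum query} draws a fresh hidden vector $\nu\sim\mathrm{Ber}(p)^{\otimes n}$ and applies
\[
\ket{i,b}\longmapsto\ket{i,\,b\oplus x_i\oplus\nu_i}.
\]
On a basis state this is the classical noisy query. An algorithm is \emph{$k$-coherent} if it works in rounds, where a round is a quantum computation on any number of qubits that makes at most $k$ noisy queries and ends with a measurement. Only classical information passes between rounds. Rounds are chosen adaptively, and all operations other than queries are noiseless. Let $\N^{(k)}_\delta(f)$ be the infimum of the worst-case expected number of queries over $k$-coherent algorithms that compute $f$ with error at most $\delta$ on every input.

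Classical algorithms are $1$-coherent, but $1$-coherent algorithms can be much stronger. For example, the one-query algorithm for Forrelation keeps a constant bias, because the noise multiplies its interference term by $(1-2p)^2$. Classical algorithms need $n^{\Omega(1)}$ queries for that problem \cite{AA18}.

\begin{theorem}[Lower bound from total influence]\label{thm:main}
There is an absolute constant $c>0$ such that for all $p\in(0,\frac12)$, $k\ge1$, $\delta\in(0,\frac13]$ and $f:\{0,1\}^n\to\{0,1\}$,
\[
\N^{(k)}_\delta(f)\ \ge\ c\,p\,\I(f)\left(1+\frac{\log\big((1+\I(f))/\delta\big)}{\log(k+1)}\right).
\]
\end{theorem}

Thus the full $\Omega(\I(f)\log \I(f))$ bound holds against quantum algorithms for every constant $k$. To our knowledge this is new even for $k=1$. The loss of $\log(k+1)$ is necessary. Here and below, asymptotic notation may hide a dependence on $p$.

\begin{theorem}[Matching algorithm]\label{thm:upper}
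For all $k\ge1$ and $\delta\in(0,\frac13]$, a $k$-coherent algorithm recovers any $x\in\{0,1\}^n$ with error at most $\delta$, and its expected number of queries is
\[
O\left(n+\frac{n\log(n/\delta)}{\log(\min\{k,n\}+1)}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
If $\I(f)=\Omega(n)$, then for all $1\le k\le n$ and $\delta\in(0,\frac13]$,
\[
\N^{(k)}_\delta(f)=\Theta\left(n+\frac{n\log(n/\delta)}{\log(k+1)}\right).
\]
For $\delta=\frac13$ this holds for every $k\ge1$.
\end{corollary}

In particular, at constant error such a function can be computed with $O(n)$ queries if and only if $k\ge n^{\Omega(1)}$. Applying Theorem~\ref{thm:upper} to the parity of $t$ bits shows that, at constant error, Theorem~\ref{thm:main} is optimal for every $k$ and every integer value $t$ of the total influence.

\begin{open}
What is the tradeoff if one bounds the number of qubits kept between queries, rather than the number of queries in a round?
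\end{open}

\subsection{Graph Connectivity and Threshold}

Theorem~\ref{thm:main} is a case of a bound in terms of average degrees. For nonempty sets $A,B\subseteq\{0,1\}^n$, let $E$ be the number of pairs $(u,x)\in A\times B$ at Hamming distance one with $f(u)\neq f(x)$. Put $d_A=E/|A|$ and $d_B=E/|B|$.

\begin{theorem}[Lower bound from average degrees]\label{thm:degree}
Suppose that a $k$-coherent algorithm computes $f$ with error at most $\delta\le\frac13$ on every input in $A\cup B$. Then its expected number of queries on a uniformly random input from $A$ is at least
\[
c\,p\,d_A\left(1+\frac{\log\big((1+d_B)/\delta\big)}{\log(k+1)}\right),
\]
where $c>0$ is an absolute constant.
\end{theorem}

This extends the main technical theorem of \cite{GLX26}. That theorem gives a classical bound of $\Omega(d_2\log(1+d_1))$ whenever the graph of sensitive edges has an induced subgraph of minimum degree $d_1$ in which a constant fraction of the edge endpoints have degree at least $d_2$. To recover it, let $B$ be the vertex set of the subgraph and let $A$ consist of its vertices of degree at least $d_2$.

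The lower bounds for Graph Connectivity \cite{GLX25} and Threshold \cite{FRPU94} extend as follows.

\begin{corollary}\label{cor:apps}
Let $k\geq 1$ and $\delta=\frac13$.
\begin{enumerate}
\item Connectivity of $n$-vertex graphs has $k$-coherent complexity $\Theta(n^2+n^2\log n/\log(k+1))$.
\item For $1\le t\le (n+1)/2$, deciding whether at least $t$ of $n$ bits equal $1$ has $k$-coherent complexity $\Omega(n+n\log t/\log(k+1))$. This is tight when $t\ge n^{\Omega(1)}$, in particular for Majority.
\end{enumerate}
\end{corollary}

\subsection{Low-sensitivity queries}

Our method also applies to stronger classical queries. A Boolean function $\varphi$ has \emph{sensitivity at most $r$} if every $x$ has at most $r$ coordinates $i$ with $\varphi(x)\neq\varphi(x^i)$. Examples are functions of $r$ bits and decision trees of depth $r$.

\begin{theorem}\label{thm:sens}
Suppose that a classical algorithm may query $\varphi(x)$ for any $\varphi$ of sensitivity at most $r$, where $r\ge1$, and that each answer is flipped independently with probability $p$. If it computes $f$ with error at most $\delta\le\frac13$, then its worst-case expected number of queries is
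\[
\Omega\left(\frac{\I(f)}r\log\frac{1+\I(f)/r}{\delta}\right).
\]
\end{theorem}

For Parity on $n\ge r$ bits this is attained by repeatedly querying the parities of $\lceil n/r\rceil$ blocks.

\section{Technical overview}

\subsection{Proof overview for high-influence functions}

The three-phase method of \cite{GLX25,GLX26}, which refines that of \cite{FRPU94}, counts the queries made to each coordinate and uses the independence of the observations of different coordinates. Superposition queries allow neither. We measure the attention paid to a coordinate by its query weight, as in \cite{BBBV97}, and study a \emph{star}: an input $x$ together with $s$ neighbors $x^i$ that must be distinguished from it. We show that, for an average $i$, the algorithm running on $x^i$ puts weight $\Omega(1+\log s/\log(k+1))$ on coordinate $i$.

\paragraph{Step 1.} Consider one round in which coordinate $i$ has weight $w$. A flip of $x_i$ can change the probability of an outcome by a factor exponential in $k$, so a uniform bound on likelihood ratios is too weak. We join the final state to its average under the noise of $x$ by an analytic curve, and let $v_0,v_1,\dots$ be the partial sums of the Taylor series. The squared errors of \emph{all} these approximations add up to $O(w)$. On the other hand, for each outcome, the squared amplitude of $v_L-v_0$ is at most $(9k)^L$ times what the noise alone produces.

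\paragraph{Step 2.} It follows that a round contributes relative entropy $O(w\log(k+1))$. We also need to know that a round cannot move the likelihood ratios of many coordinates together. This holds after discarding a small amount of probability, which is again controlled by the approximation errors.

\paragraph{Step 3.} Run the algorithm on $x$ and stop the likelihood ratio of each $x^i$ when it exceeds a small power of $s$. If the weights are small, Step 2 shows that the average of the stopped ratios stays near $1$ and that stopping is rare under an average $x^i$. The algorithm then cannot distinguish $x$ from a random neighbor.

\subsection{Proof overview for the upper bound}

If one query is spread in superposition over $k$ calls to the oracle, it sees an average of $k$ independent errors. This is the idea of error filtration \cite{GLMP05,LHP23}; see also the weak queries used for oracle distillation in \cite{SC26}. Together with unambiguous state discrimination \cite{Iva87}, it turns most errors into erasures and leaves an error probability of $O(1/k)$. We let $k$ coordinates share the same $k$ calls, and use random signs to make collisions between them harmless. Each coordinate then needs $O(1+\log n/\log k)$ trials, at an amortized cost of one query per trial.

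\section{Preliminaries}

Logarithms are natural, and inner products are linear in the second argument. Put
\[
\rho=1-2p,\qquad \Lambda=\frac{1-p}p=\frac{1+\rho}{1-\rho},\qquad M=9k .
\]
We write $D$ for relative entropy and $H^2(Q',Q)=\sum_y(\sqrt{Q'(y)}-\sqrt{Q(y)})^2$. We use the chain rule and the data processing inequality for $D$, and the bound $|Q'(\cE)-Q(\cE)|^2\le H^2(Q',Q)$ for events $\cE$.

\paragraph{Rounds.} We use the phase form of the oracle. The query register has basis $\ket0,\dots,\ket n$, and $P_i$ is the projection on $\ket i$ tensored with the identity on a finite-dimensional workspace. For $z\in\bC^n$ let
\[
O(z)=P_0+\sum_{i=1}^nz_iP_i .
\]
A noisy query on $x$ applies $O(z)$, where the $z_i$ are independent signs with means $\rho(-1)^{x_i}$. The oracle of the introduction fixes $\ket{i,+}$ and multiplies $\ket{i,-}$ by such a sign, so each form simulates the other with one query.

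A round of length $k$ consists of a unit vector $\psi_1$, unitaries $U_1,\dots,U_k$ and a projective measurement $(\Pi_y)_y$. For a $k\times n$ complex matrix $Z$ with rows $z^1,\dots,z^k$, set
\[
\psi_{t+1}(Z)=U_tO(z^t)\psi_t(Z),\qquad \psi(Z)=\psi_{k+1}(Z).
\]
Then $\psi$ is a multilinear polynomial of degree at most $k$ in the entries of $Z$. It has norm $1$ if all entries have modulus $1$. On input $x$ the rows of $Z$ are independent noisy sign vectors, and the outcome has law $Q_x(y)=\bE\|\Pi_y\psi(Z)\|^2$. Every sign matrix has positive probability, so the laws $Q_x$ have a common support. We discard the other outcomes. Coin tosses are rounds of length $0$.

\paragraph{Weights.} For a sign matrix $Z$ let $\omega_i(Z)=\sum_{t=1}^k\|P_i\psi_t(Z)\|^2$. The \emph{weight} $w_i(x)$ of coordinate $i$ in the round is the mean of $\omega_i(Z)$ on input $x$. For an algorithm, let $W_i(x)$ be the expected sum of $w_i(x)$ over the rounds performed on input $x$. The weights in a round add up to at most its length. Hence the expected number $T(x)$ of queries satisfies
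\begin{equation}\label{eq:cost}
T(x)\ge\sum_{i=1}^nW_i(x).
\end{equation}

The following lemma is the hybrid argument of \cite{BBBV97}.

\begin{lemma}\label{lem:hybrid}
Let $Z$ be a sign matrix, and let $Z'$ have entries in $[-1,1]$ and agree with $Z$ outside a set $C$ of columns. Then $\|\psi(Z')-\psi(Z)\|^2\le4k\sum_{i\in C}\omega_i(Z)$. If $Z'$ is a sign matrix and $C=\{i\}$, then also $\omega_i(Z')\le4k^2\omega_i(Z)$.
\end{lemma}
\begin{proof}
Let $P_C=\sum_{i\in C}P_i$. All the operators $O(\cdot)$ involved are contractions, so induction gives $\|\psi_t(Z')-\psi_t(Z)\|\le2\sum_{t'<t}\|P_C\psi_{t'}(Z)\|$. For $C=\{i\}$ this implies $\|P_i\psi_t(Z')\|\le2\sum_{t'\le t}\|P_i\psi_{t'}(Z)\|$. Both claims follow by Cauchy--Schwarz.
\end{proof}

We also use A.~A.~Markov's inequality: a real polynomial $F$ of degree at most $k$ satisfies $|F'(0)|\le2k^2\max_{[0,1]}|F|$. Taking $F=\re\langle v,G\rangle$ for unit vectors $v$ extends it to vector-valued polynomials $G$.

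\section{High-influence functions}

In this section we prove Theorems~\ref{thm:main} and~\ref{thm:degree}.

\subsection{Reduction to a star}

\begin{proposition}\label{prop:star}
Let $x\in\{0,1\}^n$, $S\subseteq[n]$ and $s=|S|$. Suppose that a $k$-coherent algorithm produces a certain output with probability at most $\delta\le\frac13$ on $x$, and with probability at least $1-\delta$ on $x^i$ for each $i\in S$. Then, for an absolute constant $c>0$,
\[
\sum_{i\in S}W_i(x^i)\ge\frac c\Lambda\, s\left(1+\frac{\log((1+s)/\delta)}{\log(k+1)}\right).
\]
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:degree}]
For $x\in B$ let $S(x)=\{i:x^i\in A,\ f(x^i)\ne f(x)\}$. The map $(x,i)\mapsto(x^i,i)$ is injective, so \eqref{eq:cost} gives
\[
\sum_{u\in A}T(u)\ge\sum_{x\in B}\sum_{i\in S(x)}W_i(x^i).
\]
Apply Proposition~\ref{prop:star} to each inner sum, with the output $1-f(x)$. The bound in the proposition is convex in $s$, and $|S(x)|$ has mean $d_B$ over $B$. Theorem~\ref{thm:degree} follows from Jensen's inequality, $|B|d_B=|A|d_A$ and $1/\Lambda\ge p$. For $A=B=\{0,1\}^n$ we have $d_A=d_B=\I(f)$, which gives Theorem~\ref{thm:main}.
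\end{proof}

It remains to prove Proposition~\ref{prop:star}. In Steps 1 and 2 we fix a round of length $k$. The bounds there are nondecreasing in $k$, so they also hold for shorter rounds.

\subsection{Step 1: Approximating the final state}

Fix a coordinate $i$ and fix signs in all columns of $Z$ other than $i$. In this subsection $\psi$ and $\omega_i$ are functions of column $i$ alone. Let $b\in\{\rho,-\rho\}$, let $\xi$ be a vector of $k$ independent signs of mean $b$, and put $\bar\psi=\bE\psi(\xi)=\psi(b,\dots,b)$.

\begin{lemma}\label{lem:approx}
For every $\epsilon\in\{\pm1\}^k$ there are vectors $v_0=\bar\psi,v_1,v_2,\dots$ such that
\begin{enumerate}
\item[(a)] $\sum_{L\ge0}\|\psi(\epsilon)-v_L\|^2\le\Lambda\,\omega_i(\epsilon)$;
\item[(b)] $\|\Pi(v_L-v_0)\|^2\le M^L\,\bE\|\Pi(\psi(\xi)-\bar\psi)\|^2$ for every $L$ and every orthogonal projection $\Pi$.
\end{enumerate}
Moreover,
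\begin{enumerate}
\item[(c)] $\bE\|\psi(\xi)-\bar\psi\|^2\le4\Lambda\,\omega_i(\epsilon)$.
\end{enumerate}
\end{lemma}

The identity behind (a) is a vector-valued case of the formula for the local Dirichlet integral of an inner function \cite{RiS91}. We include its proof.

\begin{proof}
The M\"obius map $\mu(z)=(b+z)/(1+bz)$ preserves the unit circle, fixes $\pm1$ and sends $0$ to $b$. Define
\[
\Phi(\zeta)=\psi\big(\mu(\epsilon_1\zeta),\dots,\mu(\epsilon_k\zeta)\big)=\sum_{\ell\ge0}\Phi_\ell\zeta^\ell,\qquad v_L=\sum_{\ell\le L}\Phi_\ell .
\]
The function $\Phi$ is analytic for $|\zeta|<1/\rho$ and has norm $1$ on the unit circle. Also $\Phi(0)=\bar\psi$ and $\Phi(1)=\psi(\epsilon)$.

\emph{Part (a).} The function
\[
\Gamma(\zeta)=\frac{\Phi(1)-\Phi(\zeta)}{1-\zeta}=\sum_{L\ge0}(\psi(\epsilon)-v_L)\zeta^L
\]
is analytic on the same disc, and $\Gamma(1)=\Phi'(1)$. Put $q(\zeta)=\langle\Phi(1),\Gamma(\zeta)\rangle$. The operators applied after query $t$ are unitary, so the derivative of $\psi$ in its $t$-th variable satisfies $\langle\psi(\epsilon),\partial_t\psi(\epsilon)\rangle=\epsilon_t\|P_i\psi_t(\epsilon)\|^2$. By the chain rule,
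\[
q(1)=\sum_{t=1}^k\mu'(\epsilon_t)\|P_i\psi_t(\epsilon)\|^2 .
\]
Since $\mu'(\pm1)=(1-b^2)/(1\pm b)^2\in(0,\Lambda]$, the number $q(1)$ is real and at most $\Lambda\omega_i(\epsilon)$.

Let $|\zeta|=1$ and $\zeta\neq1$. Expanding $\|\Phi(1)-(1-\zeta)\Gamma(\zeta)\|^2=1$ gives $|1-\zeta|^2\|\Gamma(\zeta)\|^2=2\re[(1-\zeta)q(\zeta)]$. As $1/(1-\bar\zeta)=\zeta/(\zeta-1)$ has real part $\frac12$, we get
\[
\|\Gamma(\zeta)\|^2=2\re\frac{q(\zeta)}{1-\bar\zeta}=2\re\left[\zeta\,\frac{q(\zeta)-q(1)}{\zeta-1}\right]+q(1).
\]
The function in brackets is analytic and vanishes at $0$, so it has mean zero on the circle. Parseval's identity now gives $\sum_L\|\psi(\epsilon)-v_L\|^2=q(1)$.

\emph{Part (b).} Let $\sigma=\sqrt{1-b^2}$ and expand
\[
\psi(u)=\sum_{J\subseteq[k]}\hat\psi_J\prod_{t\in J}\frac{u_t-b}\sigma .
\]
The products are orthonormal at $u=\xi$. Hence $V:=\bE\|\Pi(\psi(\xi)-\bar\psi)\|^2=\sum_{J\ne\emptyset}\|\Pi\hat\psi_J\|^2$. On the circle $|\zeta|=M^{-1/2}=1/(3\sqrt k)$,
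\[
\frac{|\mu(\epsilon_t\zeta)-b|}\sigma=\frac{\sigma|\zeta|}{|1+b\epsilon_t\zeta|}\le\frac1{2\sqrt k}.
\]
On that circle, Cauchy--Schwarz therefore gives
\[
\|\Pi(\Phi(\zeta)-\Phi(0))\|^2\le V\Big(\big(1+\tfrac1{4k}\big)^k-1\Big)\le V/2 .
\]
By Parseval, $\sum_{\ell\ge1}M^{-\ell}\|\Pi\Phi_\ell\|^2\le V/2$. A second use of Cauchy--Schwarz yields $\|\Pi(v_L-v_0)\|^2\le\frac V2\sum_{\ell=1}^LM^\ell\le M^LV$.

\emph{Part (c).} The left side equals $1-\|\bar\psi\|^2$, which is $\sum_{\ell\ge1}\|\Phi_\ell\|^2$ by Parseval on the unit circle. Write $\Phi_\ell=(\psi(\epsilon)-v_{\ell-1})-(\psi(\epsilon)-v_\ell)$ and apply (a).
\end{proof}

\subsection{Step 2: The outcome of one round}

Fix $x$ and abbreviate
\[
Q=Q_x,\qquad Q_i=Q_{x^i},\qquad w_i=w_i(x^i),\qquad b_i=\rho(-1)^{x_i}.
\]
Let $Z$ be the random sign matrix on input $x$. Obtain $Z^{(i)}$ from $Z$ by redrawing column $i$ independently with mean $-b_i$, so that $Z^{(i)}$ has the law of the matrix on input $x^i$. Write $Z[i\to c]$ for $Z$ with every entry of column $i$ replaced by the number $c$. Then $\bar\psi_i=\psi(Z[i\to b_i])$ is the conditional mean of $\psi(Z)$ given the other columns.

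Apply Lemma~\ref{lem:approx} with $b=b_i$ and with $\epsilon$ the redrawn column, and call the resulting random vectors $v_{i,L}$. For a random vector $X$ define the seminorm $|X|_y=(\bE\|\Pi_yX\|^2)^{1/2}$, and put
\[
V_i(y)=|\psi(Z)-\bar\psi_i|_y^2,\qquad R_{i,L}(y)=|\psi(Z^{(i)})-v_{i,L}|_y^2 .
\]
We have $Q_i(y)=|\psi(Z^{(i)})|_y^2$ and $Q(y)=|\bar\psi_i|_y^2+V_i(y)$. Lemma~\ref{lem:approx} and the triangle inequality give
\begin{equation}\label{eq:basic}
\sum_{L\ge0}\sum_yR_{i,L}(y)\le\Lambda w_i,\qquad
\sum_yV_i(y)\le4\Lambda w_i,\qquad
\sqrt{R_{i,0}}\le M^{L/2}\sqrt{V_i}+\sqrt{R_{i,L}} .
\end{equation}
Now expand $\Pi_y\psi(Z)$ in the orthonormal basis of products of the normalized entries of $Z$. The sum of the squared norms of all coefficients is $Q(y)$, and the terms that involve column $i$ contribute $V_i(y)$. Each term involves at most $k$ columns, so
\begin{equation}\label{eq:degree}
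\sum_iV_i(y)\le k\,Q(y).
\end{equation}

\subsubsection{One neighbor}

\begin{lemma}\label{lem:div}
$H^2(Q_i,Q)\le9\Lambda w_i$ and $D(Q_i\|Q)\le40\Lambda w_i\log M$.
\end{lemma}
\begin{proof}
The triangle inequality gives $|\sqrt{Q_i}-\sqrt Q|\le\sqrt{R_{i,0}}+\sqrt{V_i}$. The first claim follows from \eqref{eq:basic}.

Let $\phi(t)=t\log t-t+1$ and $\log_+t=\max\{0,\log t\}$. We have
\[
\phi(t)\le(4+\log_+t)(\sqrt t-1)^2 .
\]
For $t\le1$ this follows from $\phi(t)\le(t-1)^2$. For $t\ge1$, write $\phi(t)=(\sqrt t-1)^2\log t+(2\sqrt t-1)\log t-(t-1)$. By $\log t\le2(\sqrt t-1)$, the last two terms add up to at most $3(\sqrt t-1)^2$.

Let $B_L=\{y:Q_i(y)>M^{L+2}Q(y)\}$ for $L\geq 0$. By \eqref{eq:basic} and $V_i\le Q$,
\[
\sqrt{Q_i}\le\sqrt Q+\sqrt{R_{i,0}}\le2M^{L/2}\sqrt Q+\sqrt{R_{i,L}} .
\]
On $B_L$ the term $2M^{L/2}\sqrt Q$ is at most $\frac29\sqrt{Q_i}$. Hence $(\sqrt{Q_i}-\sqrt Q)^2\le Q_i\le2R_{i,L}$ there. Since $\log_+(Q_i/Q)\le(2+\sum_L\one_{B_L})\log M$,
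\[
D(Q_i\|Q)=\sum_yQ\,\phi(Q_i/Q)\le(4+2\log M)H^2(Q_i,Q)+2\log M\sum_{L,y}R_{i,L}(y).
\]
As $\log M>2$, this is at most $38\Lambda w_i\log M$.
\end{proof}

\subsubsection{Many neighbors}

Put $\Delta_i=\psi(Z[i\to-b_i])-\psi(Z[i\to b_i])$. The next proof uses Markov's inequality in the way it is used to bound the sensitivity of low-degree polynomials \cite{NS94,FHKL16}.

\begin{lemma}\label{lem:linear}
For every $a\in[0,1]^n$, we have $\bE\|\sum_ia_i\Delta_i\|^2\le256k^7\sum_ia_iw_i$.
\end{lemma}
\begin{proof}
Fix $Z$ and $c\in[-1,1]^n$. For $\lambda\in[0,1]$, form $Z_\lambda$ by replacing each column $i$ by the constant $c_i$, independently with probability $\lambda a_i$. Let $G(\lambda)$ be the mean of $\psi(Z_\lambda)-\psi(Z)$ over these choices. The vector $\psi(Z_\lambda)$ is a polynomial of degree at most $k$ in the indicators of replacement. So $G$ is a polynomial of degree at most $k$, and
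\[
G'(0)=\sum_ia_i\big(\psi(Z[i\to c_i])-\psi(Z)\big).
\]
By Lemma~\ref{lem:hybrid} and Jensen's inequality, $\|G(\lambda)\|^2\le4k\sum_ia_i\omega_i(Z)$ on $[0,1]$. Markov's inequality gives $\|G'(0)\|^2\le16k^5\sum_ia_i\omega_i(Z)$. Subtracting the cases $c_i=-b_i$ and $c_i=b_i$, we get $\|\sum_ia_i\Delta_i\|^2\le64k^5\sum_ia_i\omega_i(Z)$. Finally, $\omega_i(Z)\le4k^2\omega_i(Z^{(i)})$ by Lemma~\ref{lem:hybrid}. Take expectations.
\end{proof}

\begin{lemma}\label{lem:split}
For every integer $m\ge1$ and every $a\in[0,1]^n$, we can write $\sum_ia_i(Q_i-Q)=g+h$ with
\[
\sum_y\frac{g(y)^2}{Q(y)}\le\Lambda M^{8m}\sum_ia_iw_i,\qquad
\sum_y|h(y)|\le\frac{2\Lambda}m\sum_ia_iw_i .
\]
\end{lemma}
\begin{proof}
Expanding $\psi(Z^{(i)})$ around $\bar\psi_i$ gives
\[
Q_i(y)-Q(y)=R_{i,0}(y)-V_i(y)+2\re\bE\big\langle\Pi_y\bar\psi_i,\Pi_y(\psi(Z^{(i)})-\bar\psi_i)\big\rangle .
\]
Averaging over the redrawn column replaces $\psi(Z^{(i)})-\bar\psi_i$ by $\Delta_i$. Since $\Delta_i$ does not depend on column $i$ of $Z$, we may then replace $\bar\psi_i$ by $\psi(Z)$ in the first argument. Thus
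\[
\sum_ia_i(Q_i-Q)=g_0+\sum_ia_i(R_{i,0}-V_i),\qquad
g_0(y)=2\re\bE\Big\langle\Pi_y\psi(Z),\Pi_y\sum_ia_i\Delta_i\Big\rangle .
\]
By Cauchy--Schwarz, $g_0(y)^2\le4Q(y)|\sum_ia_i\Delta_i|_y^2$. Lemma~\ref{lem:linear} then gives
\begin{equation}\label{eq:g0}
\sum_yg_0^2/Q\le1024k^7\sum_ia_iw_i .
\end{equation}

By \eqref{eq:basic}, for each $i$ there is $L\in\{0,\dots,m-1\}$ with $\sum_yR_{i,L}(y)\le\Lambda w_i/m$. For this $L$ set
\[
h_i=\min\{R_{i,0},2R_{i,L}\},\qquad g_i=R_{i,0}-h_i-V_i .
\]
Then $h=\sum_ia_ih_i$ satisfies the required bound. By \eqref{eq:basic} again, $R_{i,0}\le2M^LV_i+2R_{i,L}$. So $0\le R_{i,0}-h_i\le M^mV_i$, and therefore $|g_i|\le M^mV_i$. Using \eqref{eq:degree},
\begin{equation}\label{eq:gi}
\sum_y\frac{(\sum_ia_ig_i)^2}Q\le M^{2m}\sum_y\Big(\sum_ia_iV_i\Big)\frac{\sum_iV_i}Q\le4\Lambda kM^{2m}\sum_ia_iw_i .
\end{equation}
Take $g=g_0+\sum_ia_ig_i$. The claim follows from \eqref{eq:g0} and \eqref{eq:gi}, because
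\[
2\big(1024k^7+4\Lambda kM^{2m}\big)\le\Lambda(M^7+M^{2m+1})\le\Lambda M^{8m}.\qedhere
\]
\end{proof}

\subsection{Step 3: Many rounds}

This step is classical, and we state it in a form that can be reused in Section~\ref{sec:sens}. An \emph{experiment} is a family of laws $(Q_u)_{u\in\{0,1\}^n}$ with a common finite support, together with weights $w_i(u)\ge0$.

\begin{definition}
An experiment is \emph{$(\alpha,\beta,\gamma)$-regular} if the following hold for every $x$, with $Q=Q_x$, $Q_i=Q_{x^i}$ and $w_i=w_i(x^i)$.
\begin{enumerate}
\item $D(Q_i\|Q)\le\alpha w_i$ for every $i$.
\item For every $a\in[0,1]^n$ we can write $\sum_ia_i(Q_i-Q)=g+h$, where $\sum_yg^2/Q\le\beta\sum_ia_iw_i$ and $\sum_y|h|\le\gamma\sum_ia_iw_i$.
\end{enumerate}
\end{definition}

For an algorithm that chooses experiments adaptively, define $W_i(u)$ as before.

\begin{lemma}\label{lem:mart}
Suppose that an algorithm uses only $(\alpha,\beta,\gamma)$-regular experiments, and that it distinguishes $x$ from the inputs $x^i$, $i\in S$, as in Proposition~\ref{prop:star}. Let $s=|S|$ and $W=\sum_{i\in S}W_i(x^i)$. Then
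\begin{equation}\label{eq:delta}
\alpha W\ge\frac s6\log\frac1\delta ,
\end{equation}
and for every $K\ge e^2$,
\begin{equation}\label{eq:star}
\frac s3\le\left(\frac{2\alpha}{\log K}+2\gamma\right)W+\sqrt{K\beta W}.
\end{equation}
\end{lemma}
\begin{proof}
After the algorithm halts, let it perform trivial experiments of weight zero. Fix an integer $\tau$, and let $\bP$ and $\bP_i$ be the laws of the first $\tau$ outcomes $y_1,\dots,y_\tau$ on inputs $x$ and $x^i$. Expectations below are under $\bP$. Let $\cE$ be the event that the algorithm has produced the specified output by step $\tau$. Then $\bP(\cE)\le\delta$ and $\lim_{\tau\to\infty}\bP_i(\cE)\ge1-\delta$ for $i\in S$.

The chain rule gives
\begin{equation}\label{eq:chain}
D(\bP_i\|\bP)\le\alpha W_i(x^i).
\end{equation}
Applying data processing to $\cE$ and letting $\tau\to\infty$, we get $\alpha W_i(x^i)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac16\log\frac1\delta$. This proves \eqref{eq:delta}.

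\emph{Stopping.} Let $Y_{i,j}$ be the likelihood ratio of $\bP_i$ to $\bP$ on the first $j$ outcomes. Let $\theta_i$ be the first $j$ with $Y_{i,j}>K$, or $\infty$ if there is none, and put $\pi_i=\bP_i(\theta_i\le\tau)$. Then $\bP(\theta_i\le\tau)\le\pi_i/K$, so data processing gives
\[
D(\bP_i\|\bP)\ge\pi_i\log K+(1-\pi_i)\log(1-\pi_i)\ge\pi_i(\log K-1)\ge\tfrac12\pi_i\log K .
\]
Also $\bP_i(\cE)\le\pi_i+\bE[\one_\cE\, Y_{i,\tau\wedge\theta_i}]$. With $X_j=\sum_{i\in S}(Y_{i,j\wedge\theta_i}-1)$, these bounds and \eqref{eq:chain} yield
\begin{equation}\label{eq:adv}
\sum_{i\in S}\big(\bP_i(\cE)-\bP(\cE)\big)\le\frac{2\alpha W}{\log K}+\bE|X_\tau| .
\end{equation}

\emph{The stopped sum.} Condition on the first $j-1$ outcomes. They determine experiment $j$, with laws $Q,Q_i$ and weights $w_{i,j}=w_i(x^i)$. They also determine
\[
a_{i,j}=\one\{i\in S,\ \theta_i\ge j\}\,Y_{i,j-1}/K\in[0,1].
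\]
Put $\eta_j=K\sum_ia_{i,j}w_{i,j}$. Changing measure from $\bP$ to $\bP_i$ in the $i$-th term shows that $\bE\sum_{j\le\tau}\eta_j\le W$.

Let $g+h$ be the decomposition of $\sum_ia_{i,j}(Q_i-Q)$ given by regularity. Since $\sum_y(g+h)(y)=0$,
\[
X_j-X_{j-1}=K\left(\frac{g(y_j)}{Q(y_j)}-\sum_yg(y)\right)+K\left(\frac{h(y_j)}{Q(y_j)}-\sum_yh(y)\right).
\]
The first term has conditional mean zero and conditional variance at most $K\beta\eta_j$. These terms are orthogonal for different $j$, so their sum has second moment at most $K\beta W$. The second term has conditional mean absolute value at most $2\gamma\eta_j$. As $X_0=0$, we obtain $\bE|X_\tau|\le\sqrt{K\beta W}+2\gamma W$. Substitute this in \eqref{eq:adv} and let $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:star}]
Assume $s\ge1$ and let $W=\sum_{i\in S}W_i(x^i)$. By Lemmas~\ref{lem:div} and~\ref{lem:split}, every round is $(40\Lambda\log M,\ \Lambda M^{8m},\ 2\Lambda/m)$-regular for every integer $m\ge1$. We derive three lower bounds on $W$.

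First, \eqref{eq:delta} gives
\begin{equation}\label{eq:b1}
\Lambda W\ge\frac{s\log(1/\delta)}{240\log M}.
\end{equation}

Second, let $m=\lfloor\log s/(10\log M)\rfloor$. If $m\ge1$, then \eqref{eq:star} with $K=M^m$ reads
\[
\frac s3\le\frac{84\Lambda W}m+\sqrt{M^{9m}\Lambda W}.
\]
One of the two terms is at least $s/6$. So either $\Lambda W\ge sm/504$, or $\Lambda W\ge s^2/(36M^{9m})\ge sM^m/36$. In both cases, and trivially if $m=0$,
\begin{equation}\label{eq:b2}
\Lambda W\ge\frac s{504}\left\lfloor\frac{\log s}{10\log M}\right\rfloor .
\end{equation}

Third, the bound on $H^2$ in Lemma~\ref{lem:div} does not depend on the length of the round. The first $\tau$ rounds can be merged into one round of length $\tau k$: give each a fresh workspace, defer the measurements, control later operations on the recorded outcomes, and keep the query register in $\ket0$ during unused queries. The merged round outputs the first $\tau$ outcomes, and its weight on coordinate $i$ under $x^i$ is at most $W_i(x^i)$. So $|\bP_i(\cE)-\bP(\cE)|^2\le9\Lambda W_i(x^i)$, in the notation of the last proof. Letting $\tau\to\infty$ and summing over $i$ gives
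\begin{equation}\label{eq:b3}
\Lambda W\ge s/81 .
\end{equation}

Since $\log M\le4\log(k+1)$ and $\log(1+s)\le\log2+\log s$, the proposition follows from \eqref{eq:b1}--\eqref{eq:b3}.
\end{proof}

\section{Upper bound}

In this section we prove Theorem~\ref{thm:upper}.

\subsection{One round}

\begin{lemma}\label{lem:filter}
Given coordinates $i_1,\dots,i_k$, there is a randomized round of length $k$ that returns a symbol in $\{0,1,?\}$ for each of them. The law of the $j$-th symbol depends only on $x_{i_j}$, $k$ and $p$. It equals $x_{i_j}$ with probability at least $3\rho^2/16$, and $1-x_{i_j}$ with probability at most $1/(4k)$.
\end{lemma}
\begin{proof}
Prepare $k$ registers, each with basis $\ket0,\dots,\ket k$ and in the state
\[
\frac{\ket0+\ket u}{\sqrt2},\qquad\text{where }\ket u=\frac1{\sqrt k}\sum_{t=1}^k\ket t .
\]
For a basis state $\ket{t_1,\dots,t_k}$ and $t\in[k]$, let $C_t=\{j:t_j=t\}$. Query $t$ acts as follows. Reversibly load $i_j$ into the query register if $C_t=\{j\}$, and leave it in $\ket0$ if $|C_t|\ne1$. Call the oracle and then unload the query register. If $|C_t|\ge2$, multiply by a sign $\chi_{t,C_t}$, where all the $\chi_{t,C}$ are independent uniform signs drawn beforehand. Altogether the basis state is multiplied by $\prod_t\kappa_t(C_t)$, where
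\[
\kappa_t(\emptyset)=1,\qquad\kappa_t(\{j\})=z^t_{i_j},\qquad\kappa_t(C)=\chi_{t,C}\ \text{ for }|C|\ge2 .
\]

Fix $j$ and put $\varepsilon=(-1)^{x_{i_j}}$. Let $\varrho$ be the reduced state of register $j$, averaged over the noise and the signs. Its diagonal entries are unchanged. To compute an entry $(t,t')$ with $t\ne t'$, fix the basis values of the other registers. Each nonzero $t''\in\{t,t'\}$ multiplies the entry by $\kappa_{t''}(C\cup\{j\})\kappa_{t''}(C)$, where $C$ is the set of other registers with value $t''$. All other phases cancel. These factors are independent, and each has mean $\rho\varepsilon$ if $C=\emptyset$ and mean $0$ otherwise.

In the partial trace, the other registers take their values independently, each nonzero value with probability $1/(2k)$. Put
\[
\lambda=\rho\left(1-\frac1{2k}\right)^{k-1}\in[\rho/2,1].
\]
Then $\bra0\varrho\ket0=\frac12$ and $\bra u\varrho\ket0=\lambda\varepsilon/2$. Using $1-\frac1k\le(1-\frac1{2k})^2$, we also have
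\[
\bra u\varrho\ket u=\frac1{2k}+\frac{k-1}{2k}\,\rho^2\left(1-\frac1k\right)^{k-1}\le\frac1{2k}+\frac{\lambda^2}2 .
\]

Let $\ket{v_\pm}=(\lambda\ket0\pm\ket u)/\sqrt2$. The operators $\ket{v_\pm}\bra{v_\pm}$ add up to $\lambda^2\ket0\bra0+\ket u\bra u$, which is at most the identity. So they extend to a measurement with a third outcome $?$, which can be made projective using ancillas. Apply it to each register, reading $+$ as $0$ and $-$ as $1$. We have
\[
\bra{v_\pm}\varrho\ket{v_\pm}=\frac12\left(\frac{\lambda^2}2\pm\lambda^2\varepsilon+\bra u\varrho\ket u\right).
\]
This is at least $3\lambda^2/4\ge3\rho^2/16$ for the correct sign, and at most $1/(4k)$ for the wrong one.
\end{proof}

The $k$ queries of this round can be made in parallel, although the lower bound allows them to be sequential.

\subsection{The proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $q=3\rho^2/16$ and $k'=\min\{k,\lfloor\sqrt n\rfloor\}$. If $k'<q^{-2}$, then $\min\{k,n\}=O(1)$ and classical repetition suffices. Otherwise put $\ell=\lceil2\log(n/\delta)/\log k'\rceil$.

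Call a coordinate \emph{finished} once it has received $2\ell-1$ symbols other than $?$. Repeatedly apply Lemma~\ref{lem:filter}, with $k'$ in place of $k$, to $k'$ distinct unfinished coordinates. If fewer remain, fill the round with finished coordinates and ignore their symbols. When all are finished, output for each coordinate the majority of its $2\ell-1$ bits.

\paragraph{Error probability.} Given the past, the next symbol of a coordinate has a fixed law. So the symbols of any one coordinate are independent. A symbol other than $?$ is wrong with probability at most $1/(4k'q)\le1/(4\sqrt{k'})$. The majority is therefore wrong with probability at most $4^\ell(4\sqrt{k'})^{-\ell}\le\delta/n$. Take a union bound over the coordinates.

\paragraph{Expected number of queries.} From any point on, a coordinate needs at most $2\ell/q$ further symbols in expectation. A round with $k'$ unfinished coordinates costs one query per symbol, so such rounds cost at most $2n\ell/q$ in expectation. Once fewer than $k'$ coordinates are unfinished, the expected number of remaining rounds is at most $2k'\ell/q$. Their expected cost is at most $2(k')^2\ell/q\le2n\ell/q$. The total is $O(n\ell)$, and $\log k'=\Omega(\log(\min\{k,n\}+1))$.
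\end{proof}

Corollary~\ref{cor:tight} follows by combining Theorems~\ref{thm:main} and~\ref{thm:upper}.

\section{Graph Connectivity and Threshold}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
Both upper bounds follow from Theorem~\ref{thm:upper}.

For Connectivity we use spanning trees with a balanced edge removed, following \cite{GLX25}. Let $B$ be the set of spanning trees on $[n]$. Let $A$ be the set of spanning forests with two components, each of size at least $n/3$. Every edge between the two components completes such a forest to a tree, so $d_A\ge2n^2/9$. By the formulas of Cayley and Stirling, $|B|=n^{n-2}$ and
\[
|A|=\frac12\sum_{n/3\le a\le2n/3}\binom na a^{a-2}(n-a)^{n-a-2}=\Theta(n^{n-7/2}).
\]
Hence $d_B=d_A|A|/|B|=\Omega(\sqrt n)$, and Theorem~\ref{thm:degree} gives the lower bound.

For Threshold, let $A$ and $B$ be the inputs of Hamming weight $t-1$ and $t$. Then $d_A=n-t+1\ge n/2$ and $d_B=t$, and Theorem~\ref{thm:degree} applies again.
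\end{proof}

\section{Low-sensitivity queries}\label{sec:sens}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
Regard a query to $\varphi$ as an experiment with weights $w_i(u)=\one\{\varphi(u)\ne\varphi(u^i)\}$. Then $w_i(x^i)=w_i(x)$ and $\sum_iw_i(x)\le r$. In particular, $\sum_iW_i(u)\le rT(u)$.

Fix $x$. Let $Q$ be the law of the answer on $x$ and let $Q'$ be the law of its negation. Then $Q_i-Q=w_i(Q'-Q)$, and
\[
D(Q'\|Q)=\rho\log\Lambda\le\Lambda,\qquad\sum_y\frac{(Q'-Q)^2}Q=\Lambda+\Lambda^{-1}-2\le\Lambda .
\]
For $a\in[0,1]^n$ we have $(\sum_ia_iw_i)^2\le r\sum_ia_iw_i$. So the experiment is $(\Lambda,\Lambda r,0)$-regular.

Apply Lemma~\ref{lem:mart} with $S=\{i:f(x^i)\neq f(x)\}$. If $s/r\ge e^4$, take $K=\sqrt{s/r}$. One of the two terms in \eqref{eq:star} is at least $s/6$, so either $\Lambda W\ge(s\log K)/12$ or $\Lambda W\ge s^2/(36Kr)=sK/36$. Together with \eqref{eq:delta}, which also covers the case $s/r<e^4$, this gives
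\[
\Lambda\sum_{i\in S}W_i(x^i)\ge c\,s\log\frac{1+s/r}\delta
\]
for an absolute constant $c>0$. Now average over uniform $x$. The mean of the left side is at most $\Lambda r\max_uT(u)$. The right side is convex in $s$, and $s$ has mean $\I(f)$. Jensen's inequality completes the proof.
\end{proof}

\end{document}
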